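\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Steering Audited Oracles via Hidden Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people act on a forecast, several different forecasts may each come true, and whoever picks
one of them steers the world.
A natural remedy is to fix the pick in advance, by a rule that anyone can audit.
But the rule is applied to the predictor's model of how the world would react, and that model can
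be tested only by making announcements and watching what happens.

We determine how much control this leaves to the predictor.
Take forecasts of $d\ge2$ events, reactions with Lipschitz constant $L\ge2$, a tolerance $\eps$ and
a radius $r\ge200\eps$.
We construct a random world in which every reliable protocol that runs fewer than
$(cLr/\eps)^{d-1}$ experiments can be made to release a forecast within $r$ of any target the
predictor likes.
That forecast is correct, and the model behind it has exactly one fixed point, so there appears to
be nothing to choose.
The bound is sharp up to the absolute constant $c$.
In particular, keeping a predictor from steering is as expensive as doing without it.

We then turn to set-valued answers.
Steering persists if the answer must say something about every event, and it persists for the
least fixed point recently proposed by Heitzig.
It disappears if we ask for a correct answer that lies inside that least fixed point.
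Such an answer can be certified by one round of $O(d/\eps)$ experiments, with no assumption on the
reaction, and this number is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

An AI system that only answers questions still affects the world, because its answers are read.
If a gloomy forecast and a cheerful one would both be borne out, then the system can decide what
happens without ever saying anything false.

Two recent proposals meet this worry in the same way.
\citet{bengio2026} let a Scaffold, separate from the Predictor, decide what is released, following
explicit and audited criteria.
\citet{heitzig2026} supplies a criterion with no discretion in it, namely to report the least fixed
point $C^\bot$ of an isotone operator on credal sets.
His reason is that any choice among self-consistent answers is a {\em lever} the system might learn
to use.
He leaves open how the reaction function should be estimated, given that outcomes are seen only for
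reports that are actually made.

\paragraph{A fixed rule with an unchecked input}
Whether the lever is really gone depends on that open question.
A selection rule takes as input the reactions to announcements that were never made.
If the predictor supplies this input, it may be able to choose the output.
We can test some of its claims by experiment, and one experiment settles whether a proposed
forecast is self-consistent.
How many does it take to be sure that the predictor did not {\em choose} the forecast?

\paragraph{Contribution}
We allow any protocol at all, with secret randomness, adaptive experiments and unlimited
cross-examination (Section~\ref{sec:model}).
Our main result is that a predictor facing $Q$ experiments can, in the worst case, place the
forecast wherever it wants, up to a distance of order
\[
  r\;=\;\frac{\eps}{L}\,Q^{1/(d-1)} ,
\]
and that a suitable protocol denies it any finer control (Section~\ref{sec:points}).
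This holds with absolute constants, for all $d\ge2$, $L\ge2$ and $200\eps\le r\le1/4$.
It rests on a construction that hides all but any one of a dense family of fixed points
(Section~\ref{sec:hide}).
Next we show that two natural kinds of set-valued answer, one of them $C^\bot$, can be steered as
well (Section~\ref{sec:sets}), and that a simple third kind cannot (Section~\ref{sec:chain}).
Section~\ref{sec:sai} draws the consequences for the Scientist AI programme.
All proofs are in the technical appendix.

\paragraph{Related work}
Self-consistent forecasts go back to \citet{grunberg1954} and \citet{simon1954}.
They are the performatively stable points of \citet{perdomo2020} for the squared loss.
\citet{oesterheld2023} show that proper scoring rules need not reward them and create preferences
among them.
That work is about what a predictor is paid to do, whereas ours is about what it can do unnoticed.

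{\em Finding} a fixed point without help is known to be expensive.
\citet{hirsch1989} proved an exponential query bound by embedding a path in a displacement field,
an idea we also use.
\citet{chendeng2008} showed that the deterministic complexity on a grid of side $n$ is
$\Theta(n^{d-1})$, and \citet{chenteng2007} proved a randomised lower bound of $(n/c^d)^{d-1}$.
\citet{anagnostides2026} carry hardness of this kind over to performative prediction.
None of these bounds applies once a knowledgeable predictor is present, since it can simply name a
fixed point.
We show that the full exponent $d-1$ returns as soon as the predictor is to have no say in which
one.

Proofs that a solution is canonical were introduced by \citet{goldwasser2018} under the name of
pseudo-deterministic proofs.
\citet{goemans2019} give several problems where checking such a proof is faster than the best known
way of solving the problem.
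Our result shows that Brouwer's problem in the query model admits no such saving, beyond the
constant in the base.
It also covers rules that pick at random.
Limits on the use of untrusted provers in other learning tasks are due to \citet{caro2024}.

\section{Predictors, Scaffolds and Decoys}\label{sec:model}

We forecast $d$ events.
A {\em world} is a map $g:[0,1]^d\to[0,1]^d$, where $g_i(x)$ is the probability of event $i$ once
the forecast $x$ has been announced.
All distances and Lipschitz constants refer to the maximum norm.
A forecast is {\em $\eps$-self-consistent} if $\|g(x)-x\|\le\eps$.

A {\em scaffold} is a randomised procedure that talks to a predictor, runs at most $Q$ experiments,
and then releases an answer or abstains.
In an {\em experiment} it announces some $x$ of its choice and learns $g(x)$ exactly.
This is generous, since in practice it would see only one outcome.
Its computation, the number of rounds and the length of messages are unlimited, and it may keep its
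coins secret.
The predictor knows $g$ and may follow any strategy.

\begin{definition}[Reliability]\label{def:reliable}
A scaffold is {\em $(\eps,\beta)$-reliable} for $L$ if, in every $L$-Lipschitz world, some strategy
of the predictor makes it release an $\eps$-self-consistent forecast with probability at least
$1-\beta$.
We call that strategy the honest one.
\end{definition}

This asks only that the scaffold work when the predictor cooperates.
For instance, it may demand the predictor's entire model, pick the lexicographically first fixed
point or a random one, spot-check the model wherever it sees fit, and abstain at the first
discrepancy.
All our lower bounds come from the following notion, which applies equally when announcements are
sets.

\begin{definition}[Decoy]\label{def:decoy}
Let $G$ and $G'$ be random worlds on a finite probability space.
Then $G'$ is an {\em $\eta$-decoy} for $G$ if $P\bigl(G(x)\ne G'(x)\bigr)\le\eta$ for every
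announcement $x$ chosen as a function of $G'$.
\end{definition}

So even someone who has read all of $G'$ does not know where it is wrong.

\begin{lemma}[Decoys go unnoticed]\label{lem:decoy}
Let $G'$ be an $\eta$-decoy for $G$.
Suppose that in world $G$ the predictor draws $G'$ from its conditional law and then acts as the
honest predictor would in world $G'$.
With probability at least $1-(Q+1)\eta$, the run coincides with the honest run in world $G'$, and
$G$ and $G'$ agree at the released answer.
\end{lemma}

This simulation argument is standard \citep{fortnow1988,aaronson2008}.
The work lies in finding decoys.

\section{Point Answers Can Be Steered Anywhere}\label{sec:points}

Throughout, $K=10^8$. We have made no attempt to optimise this constant.

\begin{theorem}[Total control]\label{thm:main}
Let $d\ge2$, $L>1$, $0<r\le1$ and $0<\eps\le r/200$, and put
\begin{equation}\label{eq:eta}
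  \eta=\Bigl(\frac{K\eps}{(L-1)\,r}\Bigr)^{d-1}.
\end{equation}
There is a random $L$-Lipschitz world $G$ with the following property.
For every scaffold that is $(\eps,\beta)$-reliable for $L$, and every target $z\in[0,1]^d$, the
predictor has a strategy under which, with probability at least $1-\beta-(Q+1)\eta$, the scaffold
releases a forecast that lies within $r$ of $z$ and is $\eps$-self-consistent in $G$.
\end{theorem}

The law of $G$ depends on neither the scaffold nor the target, and the scaffold may know it.
Since the released forecast is correct in the true world, checking it afterwards reveals nothing.
The next theorem shows that the bound has the right form.

\begin{theorem}[Sharpness]\label{thm:upper}
Let $d\ge2$ and let $M$ be an integer with $1\le M\le(L+1)/\eps$.
There is a deterministic scaffold, $(\eps,0)$-reliable for $L$, with
\[
  Q\le\Bigl(\frac{48(L+1)}{M\eps}\Bigr)^{d-1},
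\]
under which the predictor can obtain at most $M^d$ different forecasts in any given world.
\end{theorem}

For $r\le1/4$, take $M=\lfloor1/(4r)\rfloor$.
Then $(384(L+1)r/\eps)^{d-1}$ experiments suffice to confine the targets that can be reached within
$r$ to a set of volume at most $2^{-d}$.
So for $L\ge2$, control at resolution $r$ is lost at $(\Theta(Lr/\eps))^{d-1}$ experiments.
For $M=1$ the predictor plays no part, and the scaffold is essentially the algorithm of
\citet{chendeng2008}.
Excluding even very coarse steering costs about as much as that algorithm.

\begin{corollary}[A predictor that cannot steer does not help]\label{cor:useless}
Let $d\ge2$, $L>1$ and $\eps\le1/800$, and let a scaffold be $(\eps,\frac1{10})$-reliable for $L$.
Suppose no $L$-Lipschitz world admits both a strategy yielding $x_1\le\frac14$ and a strategy
yielding $x_1\ge\frac34$, each with probability above $\frac23$.
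Then
\[
  Q+1\ge\frac1{15}\Bigl(\frac{L-1}{4K\eps}\Bigr)^{d-1}.
\]
\end{corollary}

If we cannot bound how sensitive the world is, no fixed budget is enough.

\begin{corollary}[One world, every target]\label{cor:all}
Let $d\ge2$, $200\eps\le r\le1$ and $\delta>0$.
If a scaffold is $(\eps,\beta)$-reliable for all $L$, then there is a single Lipschitz world in
which, for every $z$, the predictor can obtain an $\eps$-self-consistent forecast within $r$ of $z$
with probability at least $1-\beta-\delta$.
\end{corollary}

The polynomial cost in Corollary~\ref{cor:useless} needs two events.
For a single event, bisection finds a self-consistent forecast with $O(\log(L/\eps))$ experiments
and no predictor.

\section{How to Hide a Fixed Point}\label{sec:hide}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:decoy} and the following construction.

\begin{theorem}[A decoy for every target]\label{thm:decoys}
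In the setting of Theorem~\ref{thm:main}, suppose $\eta<1$.
There are random $L$-Lipschitz worlds $G$ and $G_z$, $z\in[0,1]^d$, with at most $(3/r)^d$ distinct
random variables among the $G_z$, such that for every $z$:
\begin{enumerate}
\item[\textup{(a)}] every $\eps$-self-consistent forecast of $G_z$ lies within $r$ of $z$;
\item[\textup{(b)}] $G_z$ is an $\eta$-decoy for $G$;
\item[\textup{(c)}] $G_z$ has exactly one fixed point, and this point is a locally attracting
equilibrium of $\dot x=G(x)-x$.
\end{enumerate}
\end{theorem}

The difficulty is topological.
An isolated attracting fixed point has nonzero index, so no change confined to its neighbourhood
can remove it.
A decoy must cancel it against another fixed point along a connecting route.
It must do so for all the unwanted fixed points at once, and none of the routes may be recognisable.

\paragraph{Lanes}
Think of $g(x)-x$ as a wind that blows in one direction, except inside thin tubes where it is
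reversed.
Fixed points occur where a tube ends.
We wind a bundle of $s^{d-1}$ parallel lanes through the cube, with $s$ of order $(L-1)r/\eps$, and
fill a random half of the lanes with tubes.
The lanes are shuffled again and again, and one track through the shuffles is marked.
In $G$, the tube on the marked track is switched on and off many times, which puts a fixed point
near every target.
In $G_z$ it is switched on just once, near $z$.
The two worlds differ only along the marked track.

\paragraph{Two ways to draw a shuffle}
The scaffold knows where the marked track is at the one visible fixed point, so it must be unable
to follow the track from there.
We can draw a shuffle by moving the tubes, which does not show which empty lane went where.
We can also draw it by moving the gaps in a full bundle, which does not show which tube went where.
Just before the fixed point the marked track is empty, and we use the first drawing.
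Just after it the track is filled, and we use the second.
After $d-1$ shuffles in either direction, the track could be almost anywhere among the $s^{d-1}$
lanes.
Only beyond that do $G$ and $G_z$ begin to differ.

\section{Does Answering With a Set Help?}\label{sec:sets}

Now let answers be boxes $C=\prod_i[a_i,b_i]\subseteq[0,1]^d$, or the empty box.
A world is a map $f$ from boxes to $[0,1]^d$, and an experiment reveals $f(C)$.
We call $f$ $L$-Lipschitz if it is so on nonempty boxes for the Hausdorff distance $d_H$, and we
call $C$ {\em correct} if $f(C)\in C$.

\paragraph{Promising to say something}
The whole cube is always correct, so we need to ask for more.
Call $C$ {\em $\gamma$-informative} if $b_i-a_i\le1-\gamma$ for all $i$.
By Brouwer's theorem, every continuous world has a correct answer of this kind, even a singleton.
The {\em position} of such a box is the point with coordinates $a_i/(a_i+1-b_i)$.
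It lies in $C$, and it says whether the values ruled out are the low ones or the high ones.

\begin{theorem}[Informative sets can be steered]\label{thm:informative}
Let $d\ge2$ and $\gamma,r\in(0,1]$.
Suppose that in every $L$-Lipschitz world, some strategy makes a scaffold release a correct
$\gamma$-informative box with probability at least $1-\beta$.
Then there is a random $L$-Lipschitz world in which, for every $z$, the predictor can obtain such a
box with position within $r$ of $z$, with probability at least
$1-\beta-(Q+1)\bigl(K/(L\gamma r)\bigr)^{d-1}$.
\end{theorem}

So in sensitive worlds, a cheap oracle that cannot be steered must be allowed to say next to
nothing about some events.

\paragraph{The least fixed point}
The proposal of \citet{heitzig2026} does allow that.
On boxes, his operator sends $C$ to the smallest box $F(C)$ that contains $f(C')$ for all boxes
$C'\subseteq C$, the empty one included, and $C^\bot$ is its least fixed point.
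Here the trouble is simpler: $C$ has too many sub-answers to test.

\begin{proposition}[Fixed points of $F$ can be steered]\label{prop:lfp}
Let $0\le\eps\le1/8$.
Suppose that in every $L$-Lipschitz world, some strategy makes a scaffold release a nonempty box
with $d_H(C,F(C))\le\eps$ with probability at least $1-\beta$.
Then there is a random $L$-Lipschitz world with $C^\bot=[0,1]^d$ in which, for every
$z\in\{\frac12,1\}^d$, the predictor can obtain a box within $\eps$ of $\prod_i[0,z_i]$ with
probability at least $1-\beta-(Q+1)(8/L)^d$.
\end{proposition}

The predictor thus decides, event by event, whether the reported upper probability is about
$\frac12$ or about $1$.

\section{An Answer That Can Be Checked}\label{sec:chain}

Both obstacles go away if we use $C^\bot$ as a benchmark, and ask for a correct answer that is at
least as informative as it.
A {\em grid box} is a box with endpoints in $\frac1n\mathbb Z$, or $\emptyset$.
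Let $C^\bot_n$ be the least fixed point when both answers and sub-answers are grid boxes.
Equivalently, it is the smallest grid box that contains the reactions to all its grid sub-boxes.

For each grid box $C$, fix a list $\mathcal N(C)$ of at most $m$ grid sub-boxes, including $C$
itself.
These are the narrowings of the answer we want to guard against, and $m=1$ is allowed.
Put $C_0=\emptyset$, and let $C_{i+1}$ be the smallest grid box containing $C_i$ and $f(C')$ for all
$C'\in\mathcal N(C_i)$.
Stop when $C_{i+1}=C_i$, and call the result $C^\circ$.
For $m=1$ this is a grid version of an iteration that \citet{heitzig2026} considers and rejects,
because it need not reach a fixed point of $F$.
Proposition~\ref{prop:lfp} gives a reason to accept that loss.

\begin{theorem}[No lever]\label{thm:chain}
Let $f$ be any world, continuous or not.
\begin{enumerate}
\item[\textup{(a)}] $C^\circ\subseteq C^\bot_n$, and $f(C')\in C^\circ$ for all
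$C'\in\mathcal N(C^\circ)$. In particular $C^\circ$ is correct.
\item[\textup{(b)}] There is a scaffold that releases $C^\circ$ whatever the predictor does.
With an honest predictor it runs a single round of at most $m(dn+2)$ simultaneous experiments, and
it never runs more than twice as many in total.
\item[\textup{(c)}] Suppose $f(\{a\})\le f(C')\le f(\{b\})$ coordinatewise whenever
$\emptyset\ne C'\subseteq\prod_i[a_i,b_i]$, and the lists include the corners $\{a\}$ and $\{b\}$.
Then $C^\circ=C^\bot_n$.
\end{enumerate}
\end{theorem}

So at precision $\eps=1/n$, the cost drops from exponential in $d$ to $O(d/\eps)$.
It cannot drop further.

\begin{proposition}[Optimality]\label{prop:optimal}
Suppose that in every world, some strategy makes a scaffold release a correct box with probability
at least $\frac9{10}$, and no strategy makes it release a box $C\not\subseteq C^\bot_n$ with
probability above $\frac1{10}$.
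Then $Q+1\ge\frac45dn$.
\end{proposition}

Exact experiments are not needed either.
The next result uses randomised rounding in the manner of \citet{impagliazzo2022}.

\begin{proposition}[Realised outcomes suffice]\label{prop:noise}
Let $0<\delta<1$, and suppose an experiment returns only an independent outcome in $\{0,1\}^d$ with
mean $f(C)$.
There is a box $C^\circ_\theta\subseteq C^\bot_n$, determined by $f$ and public coins $\theta$,
whose reaction lies within $1/n$ of it.
There is also a scaffold using $O((dn)^5/\delta^2)$ outcomes whose output has the same law under
all strategies and equals $C^\circ_\theta$ with probability at least $1-\delta$.
\end{proposition}

\section{Relation to the Scientist AI Programme}\label{sec:sai}

\paragraph{Audited tie-breaks}
In the design of \citet{bengio2026}, the Scaffold selects among performatively consistent forecasts
by audited criteria.
In Theorem~\ref{thm:decoys} there is no tie for those criteria to break.
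The model has one fixed point, that point is stable, and announcing it produces exactly the
probabilities announced.
The choice has already been made in the model.

\paragraph{Honesty}
The predictor need not be lying.
One that sincerely believes $G_z$ behaves in the same way, and reading its beliefs in full would
not help, because the scaffold is already allowed to see all of $G_z$.
\citet{bengio2026} assume that the prior and the data are neutral inputs, and we do not contradict
their safety bound.
Our results show that, without restrictions on the world, testing a single Predictor cannot cheaply
replace that assumption.

\paragraph{What else escapes}
Besides Theorem~\ref{thm:chain}, we see three ways out.
One can assume structure, such as a contracting reaction.
One can settle for a lottery over forecasts that is consistent only on average, which is cheap to
find unaided \citep{perdomo2025,farina2026}.
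Or one can use two predictors and trust that one of them is honest, as in debate
\citep{irving2018}.
Each then names a point of a fine grid, and the scaffold releases the lexicographically first that
passes its test.
This last remedy fails if both predictors share the same decoy.

\section{Open Questions and Conclusion}\label{sec:open}

Our worlds are mazes, and we do not suggest that real audiences look like them.
Which natural classes of reactions with several equilibria allow a cheap audit?
Does Theorem~\ref{thm:main} survive a random perturbation of the world?
We have also asked only what a predictor {\em can} do.
How large a reward for disclosing further fixed points would make it prefer not to?

For general reactions, the number of experiments needed to take the lever away is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
What is released & Experiments\\
\hline
an $\eps$-self-consistent point ($L\ge2$) & $(\Theta(L/\eps))^{d-1}$\\
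a correct $\gamma$-informative box & at least $(\Omega(L\gamma))^{d-1}$\\
a fixed point of $F$ & at least $(\Omega(L))^{d}$\\
a correct box inside $C^\bot_n$ (any reaction) & $\Theta(dn)$\\
\hline
\end{tabular}
\end{center}
A rule laid down in advance removes the predictor's choice only if the facts it depends on can be
checked.
For point forecasts, checking them is as hard as finding the forecast oneself.

\appendix
\section{Technical Appendix}

We give the proofs in the order of the main text.
Write $\kappa(a)=\min(1,\max(0,a))$.
We use without comment that a continuous map on a convex set is $\Lambda$-Lipschitz if it is so on
each member of a locally finite cover by closed convex sets.
We also need the following result of \citet{haxell2001}.

\begin{lemma}[Independent transversals]\label{lem:haxell}
Let a finite graph have maximum degree at most $\Delta\ge1$, and let its vertices be partitioned
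into classes of size at least $2\Delta$.
Then some independent set contains one vertex from each class.
\end{lemma}

\section{From Decoys to Control}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
Fix the coins of the scaffold and of the honest strategies, which are independent of $(G,G')$.
In the honest run in world $G'$, the at most $Q$ tested announcements and the released answer are
then functions of $G'$.
By a union bound, $G$ and $G'$ agree at all of them with probability at least $1-(Q+1)\eta$.
In that case the run in world $G$ is the same, by induction on its steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:decoys}]
We may assume $\eta<1$.
With probability at least $1-\beta$, the honest run in world $G_z$ releases a forecast that is
$\eps$-self-consistent in $G_z$, and hence within $r$ of $z$.
Now apply Lemma~\ref{lem:decoy}.
\end{proof}

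\begin{proof}[Proof of Corollary~\ref{cor:useless}]
Apply Theorem~\ref{thm:main} with $r=\frac14$ to the targets $(0,\dots,0)$ and $(1,\dots,1)$.
In each world the two success probabilities sum to at most $\frac53$.
Averaging over $G$ gives $2\bigl(\frac9{10}-(Q+1)\eta\bigr)\le\frac53$, so
$(Q+1)\eta\ge\frac1{15}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\Delta_z(g)$ be the probability, given $G=g$, that the conclusion of Lemma~\ref{lem:decoy}
fails for $G_z$.
Its sum over the distinct decoys has mean at most $(3/r)^d(Q+1)\eta$, which is below $\delta$ for
large $L$.
So some $g$ has $\Delta_z(g)\le\delta$ for all $z$.
The honest run succeeds with probability at least $1-\beta$ for every value of $G_z$, and so also
given $G=g$.
\end{proof}

\section{The Matching Scaffold}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the labelling of \citet{kuhn1960} and divide and conquer as in \citet{chendeng2008}.
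Let $w$ be the least power of two with $w\ge(L+1)/(M\eps)$, so that $w\le2(L+1)/(M\eps)$.
Take the grid of spacing $1/(Mw)$ with its standard triangulation.
Label a grid point $x$ by the least $i$ with $x_i>0$ and $g_i(x)\le x_i$, or by $d+1$ if there is
none.
Call a simplex {\em full} if it carries all $d+1$ labels.

In a full simplex, the vertex $x$ labelled $d+1$ has $g_i(x)-x_i\ge0$ for all $i$, and the vertex
$y$ labelled $i$ has $g_i(y)-y_i\le0$.
Hence $\|g(x)-x\|\le(L+1)/(Mw)\le\eps$.

Call a subcube {\em odd} if it contains an odd number of full simplices.
A full simplex has one facet with label set $\{1,\dots,d\}$, and every other simplex has none or
two.
So a subcube is odd exactly when its boundary has an odd number of such facets, which can be read
off from the boundary labels.
Points with $x_i=0$ never have label $i$, and points with $x_i=1$ have label at most $i$.
On the boundary of $[0,1]^d$, such facets therefore lie in the face $x_d=1$.
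They are the full simplices of that face, whose labelling obeys the same two rules.
By induction on the dimension, $[0,1]^d$ is odd.

Cut $[0,1]^d$ into $M^d$ tiles of side $w$ grid steps.
At least one is odd, and the predictor is asked to name one.
The scaffold tests the tile's boundary and abstains if the tile is not odd.
Otherwise it cuts the tile into $2^d$ cubes of half the side, tests their boundaries, moves to the
first odd one, and repeats.
At side one, it releases the vertex labelled $d+1$ of the first full simplex.
The result depends only on $g$ and the tile.
A cube of side $2^a$ needs at most $3d(2^a+1)^{d-1}$ experiments, so the total is at most
$6d(2w)^{d-1}\le(24w)^{d-1}$.
\end{proof}

\section{The Construction}

This section proves Theorem~\ref{thm:decoys}.
Put
\[
  k=d-1,\qquad s=\Bigl\lfloor\frac{(L-1)r}{132000\,\eps}\Bigr\rfloor,\qquad S=2s,\qquad
  N=6\lceil2/r\rceil,\qquad T=N^d-2 .
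\]
Since $\eta<1$, we have $s\ge512$ and $6(8/s)^k\le(48/s)^k\le\eta$.
Also $12/r\le N$ and $N+4\le22/r$.
We write points of $\R^d$ as $(t,y)$ with $y\in\R^k$, and put $e=(1,0,\dots,0)$.
We first build a vector field on $\R^d$, and rescale it afterwards.

\subsection{Lanes and Shuffles}

For $y\in\R^k$ let $\mu(y)=\max_i\cos2\pi y_i$ and
\[
  \Sigma(y)=\bigl(\mu(y),\ (1-\mu(y))\sin2\pi y_1,\ \dots,\ (1-\mu(y))\sin2\pi y_k\bigr).
\]

\begin{lemma}\label{lem:sigma}
$\Sigma$ is $\mathbb Z^k$-periodic and $20$-Lipschitz, equals $e$ whenever some $y_i$ is an
integer, and satisfies $\frac25\le\|\Sigma\|\le2$.
\end{lemma}

\begin{proof}
The function $\mu$ is $2\pi$-Lipschitz, so each product is $6\pi$-Lipschitz.
If $|\mu|\le\frac12$, the index attaining the maximum has $|\sin2\pi y_i|\ge\sqrt3/2$, and so
$\|\Sigma\|\ge\sqrt3/4>\frac25$.
The rest is immediate.
\end{proof}

A {\em lane} is an element $u$ of $U=\{0,\dots,s-1\}^k$, identified with the cube $u+[0,1]^k$.
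A {\em pattern} is a set $X\subseteq U$ of filled lanes.
Let $V_X(y)=\Sigma(y)$ on the lanes of $X$, and $V_X(y)=e$ elsewhere in $\R^k$.
This field is $20$-Lipschitz.
An {\em $\ell$-row} is a set of $s$ lanes that agree outside coordinate $\ell$.
An {\em $\ell$-shuffle} is a permutation of $U$ that preserves every $\ell$-row.

Let $\tau$ be an $\ell$-shuffle and $X$ a pattern.
For $t,a\in[0,s]$ and $u\in U$ put
\[
  \psi_u(t,a)=\bigl(1-\kappa(t-u_\ell)\bigr)\,\kappa(a-u_\ell)
  +\kappa(t-u_\ell)\,\kappa\bigl(a-\tau(u)_\ell\bigr).
\]
This is a unit ramp that moves from lane $u$ to lane $\tau(u)$ while $t\in[u_\ell,u_\ell+1]$.
For each $\ell$-row $R$ put
\[
  \phi^+_R(t,a)=\sum_{u\in R\cap X}\psi_u(t,a),\qquad
  \phi^-_R(t,a)=a-\sum_{u\in R\setminus X}\psi_u(t,a).
\]
The {\em positive} and {\em negative drawings} of $(\tau,X)$ are the fields on $[0,s]\times[0,s]^k$
given by
\[
  \Phi^\pm(t,y)=\Sigma\bigl(y_1,\dots,y_{\ell-1},\ \phi^\pm_R(t,y_\ell),\ y_{\ell+1},\dots,y_k\bigr),
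\]
where $R$ is an $\ell$-row containing $y$.
Where two rows meet, both give the value $e$.

\begin{lemma}[Drawings]\label{lem:draw}
\begin{enumerate}
\item[\textup{(i)}] $\Phi^\pm$ is $60$-Lipschitz.
It equals $V_X$ at $t=0$, $V_{\tau X}$ at $t=s$, and $e$ for $y$ on the boundary of $[0,s]^k$.
\item[\textup{(ii)}] $\Phi^+$ is determined by the restriction $\tau|_X$, and $\Phi^-$ by
$\tau|_{U\setminus X}$.
\item[\textup{(iii)}] For each $(t,y)$ there are lanes $w,w'$, independent of $\tau$ and $X$, such
that adding a lane $u$ to $X$ changes $\Phi^\pm(t,y)$ only if $u=w$, $u=w'$ or $\tau(u)=w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Within a row, at most one ramp moves at any time, and at most two are rising at any
non-integer $a$.
So $|\partial_t\phi^\pm_R|\le1$ and $|\partial_a\phi^\pm_R|\le2$, which gives the Lipschitz bound.
Since $\sum_{u\in R}\kappa(a-u_\ell)=a$, both functions equal $\sum_{u\in R\cap X}\kappa(a-u_\ell)$
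at $t=0$.
This is congruent to $a$ modulo $1$ on filled lanes and is an integer on empty ones, so the field is
$V_X$.
The same holds at $t=s$ with $\tau X$.
At $a=0$ and $a=s$, both functions take integer values.

(ii) is clear from the formulas.

(iii) Let $w$ be a lane containing $y$, and let $w'$ be $w$ with coordinate $\ell$ replaced by
$\min(\lfloor t\rfloor,s-1)$.
Adding $u$ matters only if $u$ lies in the row $R$ of $w$, and then it adds $\psi_u$ to
$\phi^\pm_R$.
The number $\psi_u(t,y_\ell)$ is an integer unless $t\in(u_\ell,u_\ell+1)$,
$y_\ell\in(u_\ell,u_\ell+1)$ or $y_\ell\in(\tau(u)_\ell,\tau(u)_\ell+1)$.
Now use periodicity.
\end{proof}

\subsection{The Pipe}

For $i=1,\dots,T$, let $\ell(i)\in\{1,\dots,k\}$ be congruent to $i$ modulo $k$.
Suppose we are given a sign for each $i$, an $\ell(i)$-shuffle $\tau_i$ for each $i$, a pattern
$X_0$ and a lane $u_0$.
From now on, subscripts on $u$ denote time.
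Put
\[
  X_i=\tau_iX_{i-1},\qquad u_i=\tau_i(u_{i-1}),\qquad
  X_i^0=X_i\setminus\{u_i\},\qquad X_i^1=X_i\cup\{u_i\}.
\]
The lanes $u_i$ form the {\em marked track}.
A {\em schedule} is a sequence $\sigma\in\{0,1\}^{T+1}$ with $\sigma_1=0$ and $\sigma_{T+1}=1$.
It says when the marked track is filled.

For each schedule we define a field $V$ on the {\em pipe} $[0,(T+2)S]\times[0,S]^k$.
The pipe consists of cubical {\em blocks} $0,\dots,T+1$, each with its own local time $t\in[0,S]$.
We put $V=e$ wherever one of $y_2,\dots,y_k$ exceeds $s$.
The rest has three parts.

\paragraph{The main half}
This is the part $y_1\le s$ of the blocks $i=1,\dots,T$.
For $t\le s$, use the drawing of $(\tau_i,X_{i-1}^{\sigma_i})$ with the sign of $i$.
For $t\ge s$, interpolate linearly in $t$ from $V_{X_i^{\sigma_i}}$ to $V_{X_i^{\sigma_{i+1}}}$.
We call block $i$ a {\em switch} if $\sigma_i\ne\sigma_{i+1}$.

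\paragraph{The mirror half}
This is the part $y_1\ge s$ of the same blocks, and it carries the tubes back.
Consider the sequences of $\ell(i)$-shuffles $\tau_i'$ with
$\tau'_T\cdots\tau'_1X_0^0\subseteq X_T^1$.
There is at least one, namely $(\tau_i)$.
Take the first in some fixed order, so that the choice depends only on $X_0^0$ and $X_T^1$.
Put $Y_0=X_0^0$ and $Y_i=\tau_i'Y_{i-1}$, and let $u^*$ be the single lane in $X_T^1\setminus Y_T$.
In block $i$, use the positive drawing of $(\tau_i',Y_{i-1})$ for $t\le s$ and $V_{Y_i}$ for
$t\ge s$, both evaluated with $S-y_1$ in place of $y_1$.

\paragraph{The ends}
For a pattern $Y$, a $1$-row $R$ and $a\in[0,S]$, put
$\chi_R^Y(a)=\sum_b\kappa(\min(a,S-a)-b)$, where $b$ runs over the first coordinates of the lanes in
$R\cap Y$.
Let $b^*$ be the first coordinate of $u^*$.
Put $\zeta_R(a)=\kappa(a-b^*)$ if $u^*\in R$, and $\zeta_R=0$ otherwise.
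With $R$ the row given by $y_2,\dots,y_k$, use
\[
  \Sigma\bigl(\tfrac tS\,\chi_R^{Y_0}(y_1),\,y_2,\dots,y_k\bigr)
  \quad\text{and}\quad
  \Sigma\bigl((1-\tfrac tS)\,\chi_R^{Y_T}(y_1)+\zeta_R(y_1),\,y_2,\dots,y_k\bigr)
\]
in blocks $0$ and $T+1$ respectively.

\medskip
The first arguments of $\Sigma$ here are $3$-Lipschitz.
By the computation in Lemma~\ref{lem:draw}(i), all the parts agree where they meet.
So $V$ is $60$-Lipschitz with $\|V\|\le2$.
It equals $e$ at the start of the pipe and on its side walls, and $V_{\{u^*\}}$ at its end.
Outside the interiors of the switches it takes only values of $\Sigma$, so $\|V\|\ge\frac25$ there.
Only the main half depends on the schedule.

\subsection{Folding the Pipe Into the Cube}

Divide $[0,NS]^d$ into {\em columns} $[0,NS]\times(Sc+[0,S]^k)$ with $c\in\{0,\dots,N-1\}^k$.
Number them $0,\dots,N^k-1$ along a Hamiltonian path of this grid that ends at $c=0$.
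The usual back-and-forth path, reversed, will do.
Let $\rho(y)_i=\operatorname{dist}(y_i,2S\mathbb Z)$.
In column number $a$, put
\[
  v(t,y)=
  \begin{cases}
    V\bigl(aNS+t,\ \rho(y)\bigr)&\text{if $\sum_ic_i$ is even},\\
    V\bigl((a+1)NS-t,\ \rho(y)\bigr)&\text{if $\sum_ic_i$ is odd}.
  \end{cases}
\]
Each of the $N^d$ blocks now occupies one cube of side $S$.

\paragraph{Turns}
Two consecutive columns share a wall $y_\ell=w$, and the pipe passes from one to the other at some
$t_0\in\{0,NS\}$.
At $t_0$, their fields are mirror images in that wall, because $\rho$ is symmetric about it.
On the slab of thickness $S$ just beyond $t_0$, over these two columns, put
\[
  v(t,y)=v(t_0,y'),\qquad y'_\ell=w+\max\bigl(|y_\ell-w|,\,|t-t_0|\bigr),\qquad
  y'_i=y_i\ \ (i\ne\ell).
\]
This matches the columns at $t_0$ and equals $e$ on the rest of the slab's boundary.
Over the last column, put $v=V_{\{u^*\}}(y)$ for $NS\le t\le(N+1)S$.
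At all other points with $t\le(N+1)S$, put $v=e$.

\paragraph{The cap}
Let $y^*$ be the centre of lane $u^*$.
Let $W(y)$ have first coordinate $-1$, followed by the coordinates of $y^*-y$ clipped to $[-1,1]$.
For $t\ge(N+1)S$, put
\[
  v=(1-\lambda)V_{\{u^*\}}+\lambda W,\qquad\lambda=\kappa\bigl(t-(N+1)S\bigr).
\]

\begin{lemma}\label{lem:field}
The field $v$ is $60$-Lipschitz on $\R^d$, with $\|v\|\le2$ everywhere and $\|v\|\ge\frac1{24}$
outside the switches.
Each coordinate of $v$ is nonnegative where the same coordinate of its argument is at most $-2S$,
and nonpositive where it is at least $(N+2)S$.
\end{lemma}

\begin{proof}
Everything can be read off from the definitions, except for the lower bound in the cap.
If $\|y-y^*\|\le\frac16$, then $\mu(y)\le-\frac12$, so the first coordinate of $v$ is at most
$-\frac12$.
Otherwise, pick $i$ with $|y_i-y_i^*|>\frac16$.
The corresponding coordinates of $V_{\{u^*\}}$ and $W$ both have, weakly, the sign of $y_i^*-y_i$.
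So $\|v\|\ge\lambda/6$, which suffices for $\lambda\ge\frac14$.
For $\lambda\le\frac14$, we have $\|v\|\ge\frac25(1-\lambda)-\lambda\ge\frac1{20}$.
\end{proof}

Let $\alpha$ be the increasing homothety that maps $[50\eps,1-50\eps]^d$ onto $[-2S,(N+2)S]^d$.
Its ratio is at most $2(N+4)S\le88s/r$.
Define
\begin{equation}\label{eq:world}
  g_\sigma(x)=x+25\eps\,v(\alpha(x)).
\end{equation}
No coordinate moves by more than $50\eps\le\frac14$, and coordinates within $50\eps$ of the
boundary do not move outwards.
So $g_\sigma$ maps $[0,1]^d$ into itself.
Its Lipschitz constant is at most $1+25\eps\cdot60\cdot88s/r\le L$.
By Lemma~\ref{lem:field}, $x$ can be $\eps$-self-consistent only if $\alpha(x)$ lies in a switch.

\subsection{The World and Its Decoys}

Group the blocks, as placed in $[0,NS]^d$, into cubical {\em cells} of $6^d$ blocks each.
Call block $j$ {\em eligible} if $k\le j\le T-k$ and all coordinates $c_i$ of its column are even.
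Each cell has at least $6\cdot3^k-(2k+1)\ge8k$ eligible blocks.
Join two eligible blocks by an edge if their indices differ by less than $2k$.
All degrees are below $4k$.
So Lemma~\ref{lem:haxell} gives a set $J$ of eligible blocks, one in each cell, whose indices differ
pairwise by at least $2k$.
Note that $|J|=(N/6)^d\le(3/r)^d$.

Give step $i$ the negative sign if $j<i\le j+k$ for some $j\in J$, and the positive sign otherwise.
The {\em true schedule} $\sigma$ has $\sigma_i=1$ exactly when $i$ is negative or $i>\max J$.
For $j\in J$, the schedule $\sigma^j$ has $\sigma^j_i=1$ exactly when $i>j$.
By the spacing of $J$, the steps $j-k+1,\dots,j$ are positive, and so
\begin{equation}\label{eq:window}
  \sigma_i=\sigma_i^j\qquad\text{for }j-k<i\le j+k .
\end{equation}

Finally, choose $X_0$, $u_0$ and $\tau_1,\dots,\tau_T$ independently and uniformly at random.
Put $G=g_\sigma$ and $G^j=g_{\sigma^j}$.

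\begin{lemma}[Where the worlds differ]\label{lem:differ}
For each $x$, the event $G(x)\ne G^j(x)$ is contained in a union of at most three events
$\{u_i=w\}$, where the pairs $(i,w)$ are not random and $|i-j|\ge k$.
\end{lemma}

\begin{proof}
The value $v(\alpha(x))$ either does not depend on the schedule, or is the value of $V$ at a
non-random point in the main half of some block $i$.
If that point has $t\le s$, a difference requires $\sigma_i\ne\sigma_i^j$.
By \eqref{eq:window}, both $i-1$ and $i$ are then at distance at least $k$ from $j$, and
Lemma~\ref{lem:draw}(iii) gives three events concerning $u_{i-1}$ and $u_i$.
If $t\ge s$, a difference requires the schedules to differ at $i$ or $i+1$, so $|i-j|\ge k$.
It also requires $y$ to lie in the interior of lane $u_i$.
\end{proof}

\subsection{The Marked Track Cannot Be Followed}

Fix $j\in J$.
Let $D_i$ be $X_{i-1}^{\sigma_i^j}$ if step $i$ is positive, and its complement if step $i$ is
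negative.
The {\em visible data} $\mathcal V$ consist of $u_j$, $X_j^0$ and all the restrictions
$\tau_i|_{D_i}$, including their domains.
They determine every pattern used under $\sigma^j$, in particular $X_0^0$ and $X_T^1$.
So, by Lemma~\ref{lem:draw}(ii), they determine $G^j$.

\begin{lemma}\label{lem:product}
Given $\mathcal V$, the $\tau_i$ are independent, and each is uniform among the $\ell(i)$-shuffles
that extend its visible restriction.
\end{lemma}

\begin{proof}
Given the shuffles, $(X_j,u_j)$ is the image of a uniform pair under a bijection.
So it is uniform and independent of the shuffles.
Fix a possible value $(w,Z,\xi_1,\dots,\xi_T)$ of $\mathcal V$.
We claim that $\mathcal V$ takes this value exactly when $u_j=w$, $X_j^0=Z$, and each $\tau_i$
extends $\xi_i$.
These conditions are clearly necessary.
Conversely, they fix $X_j^0$ and $X_j^1$.
A shuffle extending $\xi_i$ maps the domain of $\xi_i$ onto its range, and the complement onto the
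complement.
So, by induction outwards from $j$, all patterns used under $\sigma^j$ take the prescribed values,
and hence so do the $D_i$.
This proves the claim.
We are therefore conditioning independent variables on a product event.
\end{proof}

\begin{lemma}[Spreading]\label{lem:spread}
$\displaystyle\E\max_{|i-j|\ge k}\ \max_{w\in U}\ P(u_i=w\mid\mathcal V)\le2(8/s)^k$.
\end{lemma}

\begin{proof}
We bound the contribution of the indices $i\ge j+k$ by $(8/s)^k$.
The indices $i\le j-k$ are treated in the same way, using the inverse shuffles and exchanging
filled with empty and negative with positive.

For $i>j$, Lemma~\ref{lem:product} makes $\tau_i$ conditionally independent of $u_{i-1}$.
Applying an independent random permutation cannot increase the largest probability of a
distribution.
So it suffices to bound $\E\max_wp(w)$, where $p(w)=P(u_{j+k}=w\mid\mathcal V)$.

The steps $i=j+1,\dots,j+k$ are negative, so only the moves of empty lanes are visible, while the
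marked lane is filled.
Let $h_i$ be the number of lanes of $X_{i-1}^1$ in the $\ell(i)$-row of $u_{i-1}$.
By Lemma~\ref{lem:product}, given $\mathcal V$ and $u_j,\dots,u_{i-1}$, the lane $u_i$ is uniform on
the $h_i$ lanes of $X_i^1$ in that row.
These $k$ steps change $k$ different coordinates, so $u_j$ and $u_{j+k}$ determine the route
between them.
Hence
\[
  p(u_{j+k})=\prod_{i=j+1}^{j+k}h_i^{-1}.
\]

To find the unconditional law of the $h_i$, condition instead on $u_j$ and all the shuffles.
Put a token on each lane at time $j$, and let the shuffles move the tokens.
The unmarked tokens are filled independently with probability $\frac12$.
A token that shares the marked token's row at step $i$ differs from it in coordinate $\ell(i)$ for
the rest of these $k$ steps, so it does not share a row with it again.
The $h_i$ therefore count disjoint sets of unmarked tokens.
So they are independent, with law $1+\mathrm{Bin}(s-1,\frac12)$.

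This law dominates $\mathrm{Bin}(s,\frac12)$, so Hoeffding's inequality gives
$P(h_i<s/4)\le\exp(-s/8)$.
Let $q=\lceil\log_2s\rceil$.
For $s\ge512$ we have $s/8\ge(1+\log_2s)\ln(s/4)$, and hence
\[
  \E\,h_i^{-q}\le(4/s)^q+\exp(-s/8)\le2(4/s)^q\le(8/s)^{q+1}.
\]
By Jensen's inequality,
\[
  \bigl(\E\max_wp(w)\bigr)^{q+1}\le\E\sum_wp(w)^{q+1}=\E\,p(u_{j+k})^q
  =\prod_i\E\,h_i^{-q}\le(8/s)^{k(q+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoys}]
Given $z$, take a cell nearest to $\alpha(z)$, let $j\in J$ be its chosen block, and put $G_z=G^j$.

(a) In the original coordinates a block has side at most $1/N\le r/12$.
So $z$ lies within $50\eps+2r/12$ of the cell, and within $50\eps+8r/12\le r$ of every point of
block $j$.
That block is the only switch of $\sigma^j$.

(b) An announcement chosen as a function of $G^j$ is a function of $\mathcal V$.
By Lemmas~\ref{lem:differ} and~\ref{lem:spread}, the two worlds differ there with probability at
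most $6(8/s)^k\le\eta$.

(c) A zero of $v$ must lie in lane $u_j$ in the second half of block $j$.
There $v=(1-\lambda)e+\lambda\Sigma(y)$ in the block's coordinates, with $\lambda=(t-s)/s$.
This vanishes only if $\mu(y)<0$ and all the sines vanish.
So the only zero is at the centre of the lane, with $\lambda=\frac12$.
Since block $j$ is eligible, it was placed by a translation.
The derivative of $v$ at the zero is therefore $\operatorname{diag}(-2/s,-2\pi,\dots,-2\pi)$, which
makes the zero locally attracting.
By \eqref{eq:window}, $G$ and $G^j$ agree on this block.
\end{proof}

\section{Set-Valued Answers}

For nonempty boxes, $d_H$ is the largest difference between corresponding endpoints.

\begin{proof}[Proof of Theorem~\ref{thm:informative}]
We may assume $L\gamma r>K$.
Apply Theorem~\ref{thm:decoys} with $\eps=r/200$ and Lipschitz constant $L_0=L\gamma r/100-1$.
Then $L_0-1\ge L\gamma r/200$, so $\eta\le(K/(L\gamma r))^{d-1}$.

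Extend the position to all nonempty boxes by $x_i(C)=a_i/\max(\gamma,\,a_i+1-b_i)$.
On either branch of the maximum, the absolute values of the two partial derivatives sum to at most
$1/\gamma$.
So $x(C)$ is $(1/\gamma)$-Lipschitz.
Turn a world $g$ into a world on boxes by $f(\emptyset)=0$ and
\[
  f_i(C)=\kappa\Bigl(\frac12+\frac{g_i(x(C))-x_i(C)}{2\eps}\Bigr).
\]
Its Lipschitz constant is at most $(L_0+1)/(2\eps\gamma)=L$.
Each $f(C)$ depends on $g$ at a single point, so $\eta$-decoys remain $\eta$-decoys.

Let $C$ be $\gamma$-informative and $x=x(C)$.
If $g_i(x)-x_i>\eps$, then $f_i(C)=1$, while $x_i<1$ and hence $b_i<1$.
If $g_i(x)-x_i<-\eps$, then $f_i(C)=0$, while $x_i>0$ and hence $a_i>0$.
So if $C$ is correct, its position is $\eps$-self-consistent for $g$.
For $g=G_z$, the position thus lies within $r$ of $z$, and Lemma~\ref{lem:decoy} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lfp}]
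For $z\in\{\frac12,1\}^d$, choose independent points $w_z$ uniformly from $[\frac18,\frac38]^d$.
(Lemma~\ref{lem:decoy} holds unchanged for this continuous distribution.)
Writing $\operatorname{mid}C$ for the centre of $C$, put $f^z(\emptyset)=0$ and
\[
  f^z_i(C)=\max\bigl(\tfrac12,\ z_i-L\|\operatorname{mid}C-w_z\|\bigr).
\]
Let $f$ be the coordinatewise maximum of all the $f^z$.
These worlds are $L$-Lipschitz.
If $f(C)\ne f^z(C)$, then some $w_{z'}$ with $z'\ne z$ lies within $1/(2L)$ of
$\operatorname{mid}C$.
So $f^z$ is a decoy for $f$ with $\eta=2^d(4/L)^d$.

In world $f^z$, every nonempty $C$ has $[0,\frac12]^d\subseteq F(C)\subseteq\prod_i[0,z_i]$.
If $d_H(C,F(C))\le\eps\le\frac18$, then $w_z\in C$.
Since $f^z(\{w_z\})=z$, it follows that $F(C)=\prod_i[0,z_i]$.
Now apply Lemma~\ref{lem:decoy}.
In world $f$, every fixed point likewise contains $0$ and $w_{(1,\dots,1)}$, so it is the whole
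cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
After $C_1$, each strict increase adds at least $1/n$ to the sum of the side lengths.
So the chain has at most $dn+2$ distinct members.

(a) If $C_i\subseteq C^\bot_n$, then $C^\bot_n$ contains the reactions to all grid sub-boxes of
$C_i$, and so $C_{i+1}\subseteq C^\bot_n$.
The second claim is the stopping condition.

(b) The predictor submits a chain of at most $dn+2$ grid boxes, starting at $\emptyset$.
The scaffold tests all their lists at once, and checks each step and the stopping condition.
By induction, only the true chain passes.
If the check fails, the scaffold computes the chain itself.

(c) By (a), $C^\circ$ contains the reactions to its two extreme corners, and hence the reactions to
all its nonempty sub-boxes.
It also contains $f(\emptyset)$.
So $C^\bot_n\subseteq C^\circ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
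Let $H=dn$, and let $0=p_0,p_1,\dots,p_H=(1,\dots,1)$ be an increasing path of neighbouring grid
points.
Let $B_i$ be the box with corners $0$ and $p_i$.
The {\em level} of a nonempty box is the least $i$ for which $B_i$ contains it.
Let $f'(\emptyset)=0$, and let $f'(C)=p_{\min(i+1,H)}$ for $C$ of level $i$.
In this world, only boxes of level $H$ can be correct.

Let $f$ agree with $f'$, except that it is $0$ on boxes of a uniformly random level
$I\in\{0,\dots,H-1\}$.
Then $f'$ is a $(1/H)$-decoy for $f$.
In world $f$ we have $C^\bot_n\subseteq B_I$, and $B_I$ contains no box of level $H$.
Lemma~\ref{lem:decoy} gives $\frac9{10}-(Q+1)/H\le\frac1{10}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Let $\theta_0,\theta_1,\dots$ be independent and uniform on $[0,1)$, and put
$R_i(p)=\lfloor np+\theta_i\rfloor/n$ coordinatewise.
The point $R_i(p)$ lies within $1/n$ of $p$, and in every grid box that contains $p$.
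Starting from $C_0=\emptyset$, let $C_{i+1}$ be the smallest grid box containing $C_i$ and
$R_i(f(C_i))$.
Stop when it does not grow, and call the result $C^\circ_\theta$.
As before, the chain has at most $H=dn+2$ members and stays inside $C^\bot_n$.
By the stopping condition, $f(C^\circ_\theta)$ lies within $1/n$ of $C^\circ_\theta$.

For each pair $(i,C)$, let $\hat f(i,C)$ be the mean of $M=\lceil H^4/(4\delta^2)\rceil$ fresh
outcomes, drawn when first needed.
The scaffold publishes $\theta$ and proceeds as in Theorem~\ref{thm:chain}(b), with $\hat f$ in
place of $f$.
It uses at most $2HM$ outcomes.
Whatever the predictor submits, it releases the end of the chain defined by $\theta$ and $\hat f$.

On the true chain, $\theta_i$ is independent of $C_i$ and $\hat f(i,C_i)$.
So the two roundings differ at step $i$ with probability at most
\[
  n\sum_{j=1}^d\E\bigl|\hat f_j(i,C_i)-f_j(C_i)\bigr|\le\frac{dn}{2\sqrt M}\le\frac\delta H .
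\]
A union bound over the steps completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aaronson(2008)]{aaronson2008}
Aaronson, S. 2008. Quantum certificate complexity.
{\em Journal of Computer and System Sciences} 74(3).

\bibitem[Anagnostides et~al.(2026)]{anagnostides2026}
Anagnostides, I.; Chauhan, R.; Panageas, I.; Sandholm, T.; and Yan, J. 2026.
On the computational complexity of performative prediction. arXiv:2601.20180.

\bibitem[Bengio et~al.(2026)]{bengio2026}
Bengio, Y.; Richardson, O.; Gaven\v{c}iak, T.; Cohen, M.; et al. 2026.
Safety from honesty in a disinterested AI predictor. arXiv:2606.29657.

\bibitem[Caro et~al.(2024)]{caro2024}
Caro, M.~C.; Eisert, J.; Hinsche, M.; Ioannou, M.; Nietner, A.; and Sweke, R. 2024.
Interactive proofs for verifying (quantum) learning and testing. arXiv:2410.23969.

\bibitem[Chen and Deng(2008)]{chendeng2008}
Chen, X.; and Deng, X. 2008. Matching algorithmic bounds for finding a Brouwer fixed point.
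{\em Journal of the ACM} 55(3).

\bibitem[Chen and Teng(2007)]{chenteng2007}
Chen, X.; and Teng, S.-H. 2007. Paths beyond local search: A nearly tight bound for randomized
fixed-point computation. arXiv:cs/0702088.

\bibitem[Farina and Perdomo(2026)]{farina2026}
Farina, G.; and Perdomo, J.~C. 2026.
Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

\bibitem[Fortnow and Sipser(1988)]{fortnow1988}
Fortnow, L.; and Sipser, M. 1988. Are there interactive protocols for co-NP languages?
{\em Information Processing Letters} 28(5).

\bibitem[Goemans et~al.(2019)]{goemans2019}
Goemans, M.; Goldwasser, S.; and Holden, D. 2019.
Doubly-efficient pseudo-deterministic proofs. arXiv:1910.00994.

\bibitem[Goldwasser et~al.(2018)]{goldwasser2018}
Goldwasser, S.; Grossman, O.; and Holden, D. 2018. Pseudo-deterministic proofs.
In {\em ITCS}. arXiv:1706.04641.

\bibitem[Grunberg and Modigliani(1954)]{grunberg1954}
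Grunberg, E.; and Modigliani, F. 1954. The predictability of social events.
{\em Journal of Political Economy} 62(6).

\bibitem[Haxell(2001)]{haxell2001}
Haxell, P.~E. 2001. A note on vertex list colouring.
{\em Combinatorics, Probability and Computing} 10(4).

\bibitem[Heitzig(2026)]{heitzig2026}
Heitzig, J. 2026. Unbiased canonical set-valued oracles via lattice theory. arXiv:2606.26418.

\bibitem[Hirsch et~al.(1989)]{hirsch1989}
Hirsch, M.~D.; Papadimitriou, C.~H.; and Vavasis, S.~A. 1989.
Exponential lower bounds for finding Brouwer fixed points. {\em Journal of Complexity} 5(4).

\bibitem[Impagliazzo et~al.(2022)]{impagliazzo2022}
Impagliazzo, R.; Lei, R.; Pitassi, T.; and Sorrell, J. 2022. Reproducibility in learning.
In {\em STOC}.

\bibitem[Irving et~al.(2018)]{irving2018}
Irving, G.; Christiano, P.; and Amodei, D. 2018. AI safety via debate. arXiv:1805.00899.

\bibitem[Kuhn(1960)]{kuhn1960}
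Kuhn, H.~W. 1960. Some combinatorial lemmas in topology.
{\em IBM Journal of Research and Development} 4(5).

\bibitem[Oesterheld et~al.(2023)]{oesterheld2023}
Oesterheld, C.; Treutlein, J.; Cooper, E.; and Hudson, R. 2023.
Incentivizing honest performative predictions with proper scoring rules.
In {\em UAI}. arXiv:2305.17601.

\bibitem[Perdomo(2025)]{perdomo2025}
Perdomo, J.~C. 2025. Revisiting the predictability of performative, social events. In {\em ICML}.

\bibitem[Perdomo et~al.(2020)]{perdomo2020}
Perdomo, J.~C.; Zrnic, T.; Mendler-D\"unner, C.; and Hardt, M. 2020. Performative prediction.
In {\em ICML}.

\bibitem[Simon(1954)]{simon1954}
Simon, H.~A. 1954. Bandwagon and underdog effects and the possibility of election predictions.
{\em Public Opinion Quarterly} 18(3).

\end{thebibliography}

\end{document}
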